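\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vr}{\varrho}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Wardrop equilibria on dense networks: uniform bounds, continuity of the limit flow and pointwise convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long-term Wardrop equilibria on dense networks are described in the limit by an elliptic PDE with $p$-growth, which degenerates on a half-space of gradients for each direction of the network. We allow any finite number of H\"older continuous directions, in any dimension $d$. For every $p>1$, we prove that the equilibrium flows are locally bounded, both for the PDE and, uniformly in the mesh, for the networks. If $p>2$ or $d=2$, we prove that every directional flow of the PDE is continuous and that the discrete flows converge to it locally uniformly. The convergence holds at every mesoscopic scale for general networks, and arc by arc for lattices. The proofs rest on an estimate that carries mean travel times from one scale to the next, and on a Liouville theorem.
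\end{abstract}

\section{Introduction}

In a Wardrop equilibrium \cite{W}, all users follow shortest paths for the travel times that their own traffic creates. Continuous versions of this notion go back to \cite{CJS}. They were derived from dense cartesian grids by Baillon and Carlier \cite{BaC} and from more general networks by Hatchi \cite{H1}. When only the sources and sinks are prescribed, the limit model reduces to a degenerate PDE \cite{BrC,H2}. These derivations use $\Gamma$-convergence, so they describe the traffic in an integral sense. They do not tell us whether a few roads become arbitrarily congested as the network is refined, or whether the PDE predicts the flow on a given road. This paper addresses these two questions.

\subsection{The discrete model and its limit}

Let $\Omega\subset\RR^d$ be a bounded domain, $d\ge2$, $1<p<\infty$ and $q=p/(p-1)$. A network with mesh $\ep$ consists of a finite set of nodes $N^\ep\subset\Omega$ and a set of oriented arcs, divided into families $E^\ep_1,\dots,E^\ep_N$. The arc from $x$ to $x+e$ is denoted by $(x,e)$. Arcs of $E_k^\ep$ approximately follow a unit vector field $v_k$. We set
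\[
\theta_k^\ep=\sum_{(x,e)\in E_k^\ep}|e|^d\,\delta_{(x,e)},\qquad D\vp(x,e)=\frac{\vp(x+e)-\vp(x)}{|e|}.
\]
An integral with respect to $\theta_k^\ep$ over a subset of $\Omega$ runs over the arcs that start in this subset.

\textbf{Masses and congestion:} The mass on $(x,e)\in E_k^\ep$ is written $|e|^{d-1}m(x,e)$, with $m\ge0$. This is the normalization of \cite{H2} when $d=2$ and, up to a constant factor, when all arcs have the same length. The travel time per unit length is
\[
g_k(x,m)=\delta_k(x)+\big(m/b_k(x)\big)^{q-1}.
\]
Its generalized inverse is $\beta_k(x,t)=b_k(x)(t-\delta_k(x))_+^{p-1}$.

\textbf{Equilibria:} Sinks and sources are the positive and negative parts of a measure $f^\ep$ on $N^\ep$. Long-term equilibria minimize the convex cost of Beckmann, McGuire and Winsten \cite{BMW,H2}. We take the optimality conditions of this problem as a definition.

\begin{defi}
The flow $m$ is an equilibrium, with potential $u:N^\ep\to\RR$, if $m=\beta_k(x,Du)$ on each $E_k^\ep$ and
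\begin{equation}\label{net}
\sum_{k=1}^N\int m\,D\vp\,d\theta_k^\ep=\int\vp\,df^\ep\qquad\text{for every }\vp:N^\ep\to\RR.
\end{equation}
\end{defi}

Thus $Du\le g_k(x,m)$, with equality on the arcs that are used.

\textbf{The limit equation:} If $c_k$ is the limit density of $\theta_k^\ep$, the continuous model is
\begin{equation}\label{pde}
-\operatorname{div}\Big(\sum_{k=1}^Nc_k\vr_kv_k\Big)=f,\qquad \vr_k=b_k\,(v_k\cdot\nabla u-\delta_k)_+^{p-1}.
\end{equation}
Up to the names of the coefficients, this is the equation of \cite[Section 3]{H2}. The gradient of $u$ need not be continuous, since any $u$ with $v_k\cdot\nabla u\le\delta_k$ for all $k$ is a solution with $f=0$. The meaningful unknowns are the directional flows $\vr_k$.

\subsection{Assumptions and main results}

We fix $0<\alpha<1$ and $\Lambda\ge1$.

\begin{hyp}\label{hy1}
The functions $v_k:\Omega\to\mathbb S^{d-1}$, $b_k,c_k:\Omega\to[1/\Lambda,\Lambda]$ and $\delta_k:\Omega\to[0,\Lambda]$ have $C^{0,\alpha}$ seminorms at most $\Lambda$. Moreover $\|f\|_{L^{d/(1-\alpha)}}\le\Lambda$ and
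\begin{equation}\label{span}
|z|\le\Lambda\max_k\,v_k(x)\cdot z\qquad\text{for all }x\in\Omega,\ z\in\RR^d.
\end{equation}
\end{hyp}

The next assumption is a quantitative variant of the structural assumptions of \cite{H1}. It involves the measure
\[
\mu_k^\ep=\sum_{(x,e)\in E_k^\ep}|e|^{d-1}(\delta_{x+e}-\delta_x),
\]
which vanishes wherever the arcs of $E_k^\ep$ line up into roads of constant width.

\begin{hyp}\label{hy2}
\begin{enumerate}
\item[(a)] On $E_k^\ep$ we have $\ep/\Lambda\le|e|\le\ep$ and $|e/|e|-v_k(x)|\le\Lambda\ep^\alpha$. At most $\Lambda$ arcs start in any ball of radius $\ep$. Every ball of radius $\Lambda\ep$ in $\Omega$ contains a node.
\item[(b)] If $x,y$ are nodes and $B_{\Lambda|x-y|}(x)\subset\Omega$, there is an oriented path from $x$ to $y$ of length at most $\Lambda|x-y|$.
\item[(c)] For every cube $Q$ of side $r\in[\ep,1]$ with $3Q\subset\Omega$,
\[
\Big|\theta_k^\ep(Q)-\int_Qc_k\Big|+r\,|\mu_k^\ep|(Q)\le\Lambda r^d\Big(r+\frac\ep r\Big)^\alpha,\qquad |f^\ep|(Q)\le\Lambda r^{d-1+\alpha}.
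\]
\end{enumerate}
\end{hyp}

No periodicity is required, and a small proportion of dead ends is allowed. The basic examples are the \emph{lattice networks}. Let $\Gamma\subset\RR^d$ be a lattice, generated as a semigroup by vectors $z_1,\dots,z_N$ with $0<|z_k|\le1$. We take $N^\ep=\ep\Gamma\cap\Omega$, and $E_k^\ep$ consists of the arcs $(x,\ep z_k)$ contained in $\Omega$. Then $v_k=z_k/|z_k|$ and $c_k=|z_k|^d/\det\Gamma$, while $b_k$ and $\delta_k$ may depend on $x$. Cartesian and triangular grids are of this type, with or without diagonals and one-way streets. Their images under smooth diffeomorphisms also satisfy the geometric conditions of Assumption \ref{hy2}.

Unless otherwise indicated, constants depend only on $d,N,p,\alpha,\Lambda$, and on the lattice when there is one.

\begin{theo}\label{th1}
Under Assumption \ref{hy1}, let $u\in W^{1,p}_\loc(\Omega)$ be a weak solution of \eqref{pde}.
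\begin{enumerate}
\item[(i)] If $B_R\Subset\Omega$ and $R\le1$, then
\[
\|\nabla u\|_{L^\infty(B_{R/4})}^p\le C\Big(1+R^{-d}\int_{B_R}|\nabla u|^p\Big).
\]
\item[(ii)] If $p>2$ or $d=2$, then $\vr_1,\dots,\vr_N$ are continuous in $\Omega$.
\end{enumerate}
\end{theo}

\begin{theo}\label{th2}
Under Assumptions \ref{hy1} and \ref{hy2}, let $m$ be an equilibrium. If $B_R\subset\Omega$ and $\ep\le R\le1$, then every arc starting in $B_{R/4}$ satisfies
\[
m(x,e)^q\le C\Big(1+R^{-d}\sum_k\int_{B_R}m^q\,d\theta_k^\ep\Big).
\]
\end{theo}

\begin{theo}\label{th3}
Under Assumptions \ref{hy1} and \ref{hy2}, let $m^\ep$ be equilibria along a sequence $\ep\to0$. Assume that $\sum_k\int(m^\ep)^q\,d\theta_k^\ep$ is bounded and that $f^\ep\to f$ in the sense of distributions. Then, up to a subsequence and additive constants, the potentials converge locally uniformly to a solution $u$ of \eqref{pde}. If $p>2$ or $d=2$, the following hold along this subsequence, for every $k$ and every compact $K\subset\Omega$.
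\begin{enumerate}
\item[(i)] Whenever $r_\ep\to0$ and $r_\ep/\ep\to\infty$,
\[
\sup_{y\in K}\ r_\ep^{-d}\int_{B_{r_\ep}(y)}|m^\ep-\vr_k(y)|\,d\theta_k^\ep\longrightarrow0.
\]
\item[(ii)] For lattice networks,
\[
\max\big\{|m^\ep(x,e)-\vr_k(x)|:\ (x,e)\in E_k^\ep,\ x\in K\big\}\longrightarrow0.
\]
\end{enumerate}
\end{theo}

The condition on $p$ contains the whole range $p>d$ in which the model is set up in \cite{H1,H2}. In the plane it allows every exponent, including affine and quartic travel times. Conclusion (ii) cannot hold for all the networks of Assumption \ref{hy2}. Indeed, if one arc of $E_k^\ep$ is removed from a grid at a point where $\vr_k>0$, then (ii) contradicts conservation of mass at its endpoints.

Our results are interior and give no rate of convergence. We do not prove continuity when $p\le2$ and $d\ge3$. The six-direction PDE computed in \cite{H2} is covered, but the honeycomb graph itself is not, because its arcs do not line up into roads.

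Let us compare with earlier work. For the isotropic model, boundedness and Sobolev regularity of the flow are proved in \cite{BCS}, and continuity in \cite{SV} for $d=2$ and in \cite{CF} for all $d$. That equation is elliptic outside a bounded set of gradients, which fails for \eqref{pde}. With constant directions and $p\ge2$, Sobolev regularity of the flows of \eqref{pde} is proved in \cite{BrC,H2}. For the cartesian equation with constant coefficients, Lipschitz estimates are given in \cite{BBLV} for $p\ge2$; see \cite{D,BBL} for $p<2$ without thresholds. When moreover $\delta_k=0$ and $f=0$, the gradient is continuous in the plane \cite{BB}. For $p\ge2$ it is H\"older continuous in every dimension, by the recent papers \cite{GLWZ,LOS}.

The last two papers use a corner of a convex set containing the gradients to control the degenerate partial derivatives. With positive thresholds, these derivatives are free in a whole interval. We know of no published continuity result for \eqref{pde} in dimension $d\ge3$ with positive thresholds or with general directions. Nor do we know of a published pointwise estimate for these discrete equilibria that is independent of the mesh.

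We proceed as follows. Section \ref{s2} contains the basic estimate, and Section \ref{s3} deduces Theorem \ref{th1}(i) from it. In Section \ref{s4} we classify entire Lipschitz solutions and obtain Theorem \ref{th1}(ii). Section \ref{s5} treats the networks.

\textbf{Conventions:} We denote by $\eta_t$ a standard even mollifier supported in $B_t$. We often replace $u$ by $u(x_0+R\,\cdot)/(RL)$, with $R\le1\le L$. This changes $\ep$ into $\ep/R$, divides $\delta_k$ by $L$ and the flows by $L^{p-1}$, and preserves both assumptions with the same constants.

\section{Mean travel times at different scales}\label{s2}

In this section we never use \eqref{span}. In view of a later regularization, we also allow $t_+^{p-1}$ to be replaced, in the definition of $\beta_k$, by any \emph{admissible profile} $\pi$. This means that $\pi$ is locally absolutely continuous, $\pi(0)=0$, and $\pi'(t)/(p-1)$ lies between $1$ and $t^{p-2}$ for $t>0$ and in $[0,1]$ for $t<0$. These profiles are uniformly H\"older continuous on bounded sets, with exponent $p_1=\min(1,p-1)$.

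When the coefficients are frozen at a point $x_0$, we write
\[
A_k(t)=c_k(x_0)\beta_k(x_0,t),\qquad \partial_k=v_k(x_0)\cdot\nabla .
\]
The first lemma holds on $X=\RR^d$ and on $X=\ep\Gamma$. In the second case, $\partial_k\vp(x)$ means $D\vp(x,\ep z_k)$, integrals are taken with respect to the counting measure normalized to have density one, and we assume that $1/(\ep|z_1|)$ is an integer. We write $v=v_1(x_0)$.

The proof doubles the variables. The two-point function is of the kind used by Ishii and Lions \cite{IL}, and by Demengel \cite{D} for the cartesian equation. We integrate over both points, in the spirit of Kruzhkov \cite{K}, so the equation is never differentiated.

\begin{lemme}\label{step}
For all $L\ge1$ and $\nu>0$ there is $\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$ and let $u$ be $L$-Lipschitz on $X\cap B_{1/\tau}$. Assume that
\begin{equation}\label{almost}
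\Big|\sum_k\int A_k(\partial_ku)\,\partial_k\vp\Big|\le\tau^{d+1}
\end{equation}
for every $1$-Lipschitz $\vp$ supported in $B_{1/(2\tau)}$. Let $\lambda\ge\delta_1(x_0)+\nu$ and fix a sign. If
\[
\pm\big(u(x+2v)-u(x)-2\lambda\big)\le0\qquad\text{for all }x\in X\cap B_{1/(2\tau)},
\]
then $\pm(u(v)-u(0)-\lambda)\le\tau^{1/3}$.
\end{lemme}

\begin{proof}
We may assume $\lambda\le L$, since otherwise the statement is trivial. Constants now depend on $L$ and $\nu$. For $x\in B_{1/(2\tau)}$ and $h\in[0,2]$, set
\[
U(x,h)=\pm\big(u(x+hv)-u(x)-\lambda h\big)-16L\tau|x|.
\]
In the lattice case $h$ is a multiple of $h_0=\ep|z_1|$, and $\int dh$ means $h_0\sum_{0\le h<2}$. The function $U$ is $C$-Lipschitz. It is nonpositive for $h=0$, for $h=2$ and for $|x|\ge1/(4\tau)$.

Suppose that $U(0,1)>\tau^{1/3}$. For $0\le t\le t_1:=\tau^{1/3}/2$, let $\vp=(U-t)_+$, extended by zero in $x$. Let $Y(t)=\iint\vp$, and let $\Theta(t)$ be the measure of $\{U>t\}$. The Lipschitz bound gives
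\begin{equation}\label{low}
\Theta(t)\ge c\tau^{(d+1)/3},\qquad Y(t_1)\ge c\tau^{(d+2)/3},\qquad Y(0)\le C\tau^{-d}.
\end{equation}
We will use the following fact. Each derivative, or difference quotient along an arc, of $\vp$ equals the same quantity for $U$ times a factor in $[0,1]$. This factor vanishes outside a set of measure $2\Theta(t)$.

\textbf{Step 1: the other directions have a sign.}
Let $m_k=A_k(\partial_ku)$, which is bounded. We apply \eqref{almost} to $\vp(\cdot,h)$ and to $\vp(\cdot-hv,h)$, subtract, and integrate in $h$. By \eqref{low},
\[
\sum_kI_k\le C\tau^{d+1}\le C\tau\Theta(t),\qquad I_k=\pm\iint\big(m_k(x+hv)-m_k(x)\big)\partial_k\vp.
\]
We have $\partial_kU=\pm(\partial_ku(x+hv)-\partial_ku(x))+O(\tau)$. Since $A_k$ is nondecreasing, $I_k\ge-C\tau\Theta(t)$ for every $k$. Hence $I_1\le C\tau\Theta(t)$.

\textbf{Step 2: moving the two endpoints separately.}
On $\RR^d$, let $P=\partial_h$ and $Q=\partial_h-\partial_1$. On the lattice, let
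\[
P\vp=\frac{\vp(x,h+h_0)-\vp(x,h)}{h_0},\qquad Q\vp=\frac{\vp(x,h+h_0)-\vp(x+h_0v,h)}{h_0}.
\]
In both cases $\partial_1=P-Q$. The operator $P$ varies $h$ with $x$ fixed, and $Q$ varies $h$ with $x+hv$ fixed. Put $\tilde m=\pm(m_1-A_1(\lambda))$. Since $\vp$ vanishes for $h=0$ and $h=2$,
\[
\iint\tilde m(x)\,P\vp=\iint\tilde m(x+hv)\,Q\vp=0.
\]
It follows that
\[
I_1=\iint\tilde m(x+hv)\,P\vp+\iint\tilde m(x)\,Q\vp.
\]
Now $PU=\pm(\partial_1u(x+hv)-\lambda)$ and $QU=\pm(\partial_1u(x)-\lambda)+O(\tau)$. Moreover $A_1'\ge c$ on $[\lambda-\nu/2,\lambda+\nu/2]$, so
\[
(A_1(s)-A_1(\lambda))(s-\lambda)\ge c(s-\lambda)^2\qquad\text{for }|s|\le L.
\]
The first integral in $I_1$ is therefore at least $c\iint|P\vp|^2$, and the second is at least $-C\tau\Theta(t)$. Thus $\iint|P\vp|^2\le C\tau\Theta(t)$.

\textbf{Step 3: conclusion.}
Integration in $h$ and the Cauchy--Schwarz inequality give, for a.e.\ $t\in[0,t_1]$,
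\[
Y(t)\le2\iint|P\vp|\le C\sqrt\tau\,\Theta(t)=-C\sqrt\tau\,Y'(t).
\]
Hence $Y(t_1)\le Y(0)\exp(-c\tau^{-1/6})$. This contradicts \eqref{low} for small $\tau$.
\end{proof}

To iterate the lemma, we measure the error in the equation frozen at $x_0$ by
\[
\Dc(w;x_0,r)=r^{-d}\sup_\vp\Big|\sum_k\int A_k(\partial_kw)\,\partial_k\vp\,dx\Big|,
\]
where $\vp$ ranges over the $1$-Lipschitz functions on $\RR^d$ supported in $B_r(x_0)$.

\begin{defi}\label{defas}
An $L$-Lipschitz function $w$ on a ball $B$ is an almost solution down to the scale $r_*\ge0$, with constants $L\ge1$ and $\gamma\in(0,\alpha]$, if the following holds. Whenever $B_{6r}(x)\subset B$ and $\omega:=r+r_*/r\le1/L$, there is an $L$-Lipschitz function $\bar w$ on $B_r(x)$ with
\[
|\bar w-w|\le L\omega^\gamma r,\qquad \Dc(\bar w;x,r)\le L\omega^\gamma.
\]
\end{defi}

A Lipschitz solution of \eqref{pde} is an almost solution down to the scale $0$. Indeed, one can take $\bar w=w$ and $\gamma=\alpha p_1$, because $\int_{B_r}|f|\le Cr^{d-1+\alpha}$. We define the mean slopes
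\[
T_kw(x,\ell)=\frac{w(x+\ell v_k(x))-w(x)}{\ell}.
\]

\begin{prop}\label{transfer}
Let $w_n$ be almost solutions in $B$ down to scales $r_n\to0$, with the same constants. Their coefficients and profiles may depend on $n$. Assume that $w_n\to w$, $v_k^n\to v_k$ and $\delta_k^n\to\delta_k$ uniformly. Fix $k$, a sign and $\lambda>\sup_B\delta_k$, and suppose that
\[
\pm(v_k\cdot\nabla w-\lambda)\le0\qquad\text{a.e.\ in }B.
\]
Then for every $\nu>0$ there is $\ell_0>0$ such that, for all large $n$,
\begin{equation}\label{concl}
\pm\big(T_kw_n(x,\ell)-\lambda\big)\le\nu
\end{equation}
whenever $x\in\frac12B$, $0<\ell\le\ell_0$ and $\ell\ge r_n/\ell_0$.

Suppose instead that the $w_n$ are uniformly Lipschitz functions whose restrictions to the nodes are potentials of lattice equilibria with meshes $\ep_n\to0$. Then \eqref{concl} holds for large $n$ at every node of $\frac12B$, with $\ell=\ep_n|z_k|$.
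\end{prop}

\begin{proof}
We may assume that $\lambda\ge\delta_k^n+2\nu$ in $B$. Since $v_k$ is H\"older continuous, $\pm(T_kw(\cdot,\ell)-\lambda)\le C\ell^\alpha$. Hence, for $\ell_0$ small and then $n$ large, \eqref{concl} holds with $\nu/2$ in place of $\nu$ for $x\in\frac34B$ and $\ell\in(\ell_0,2\ell_0]$.

Let $x\in\frac34B$ and let $\ell$ be as in the statement. Set
\[
\omega=\ell+r_n/\ell\le2\ell_0,\qquad\tau=\omega^{\gamma/(4d+6)},\qquad r=\ell/\tau.
\]
Then $r+r_n/r\le\sqrt\omega$ and $\omega^{\gamma/2}=\tau^{2d+3}$. Take $\bar w$ on $B_r(x)$ from Definition \ref{defas}. If $\ell_0$ is small, $\bar w(x+\ell\,\cdot)/\ell$ satisfies \eqref{almost}. On $B_{r/2}(x)$, the slopes of $\bar w$ in the fixed direction $v_k^n(x)$, over lengths $\ell$ and $2\ell$, differ from $T_kw_n$ by at most $C\tau^{2d+2}+Cr^\alpha\le\tau$. Lemma \ref{step}, used at the level $\lambda\pm(\sigma+\tau)$, thus gives for $0\le\sigma\le\nu$
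\[
\pm\big(T_kw_n(\cdot,2\ell)-\lambda\big)\le\sigma\text{ on }B_r(x)
\quad\Longrightarrow\quad
\pm\big(T_kw_n(x,\ell)-\lambda\big)\le\sigma+3\tau^{1/3}.
\]
Along any dyadic sequence of lengths in $[r_n/\ell_0,\ell_0]$, the sums of $r$ and of $\tau^{1/3}$ are at most $C\ell_0^c$. We choose $\ell_0$ so that the total loss in slope is less than $\nu/2$ and the total loss in radius is less than a quarter of the radius of $B$. Iteration from a length in $(\ell_0,2\ell_0]$ proves \eqref{concl}.

For lattices we work at the nodes, with the lengths $\ell=2^j\ep_n|z_k|$, $j\ge0$. Freezing the coefficients of \eqref{net} in $B_r(x)$ and dropping $f^\ep$ produces an error at most $Cr^{d+\alpha p_1}$ on $1$-Lipschitz test functions. So the same argument applies with $\omega=\ell$, $\gamma=\alpha p_1$, $\bar w=w_n$ and the lattice version of Lemma \ref{step}.
\end{proof}

\section{Lipschitz regularity for the anisotropic PDE}\label{s3}

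\begin{proof}[Proof of Theorem \ref{th1}(i)]
For $0<\kappa<1$, let
\[
\psi_\kappa(t)=\min\big\{1/\kappa,\max\{\kappa,t_+^{p-2}\}\big\},\qquad \pi_\kappa(t)=(p-1)\int_0^t\psi_\kappa,
\]
where $t_+^{p-2}=0$ for $t\le0$. Consider \eqref{pde} with the profile $\pi_\kappa$. Its vector field $\mathcal A(x,z)$ is Lipschitz and strongly monotone in $z$, and
\[
|\mathcal A(x,z)-\mathcal A(y,z)|\le C_\kappa|x-y|^\alpha(1+|z|).
\]
Under these conditions, with $f\in L^s$ for some $s>d$, every $W^{1,2}$ solution is $C^1$ in the interior. This is classical: one applies De Giorgi's theorem to difference quotients of the frozen equation, and then Campanato's comparison argument (see \cite[Chapter 8]{G}).

\textbf{Step 1: a bound independent of $\kappa$.}
We claim that such solutions in $B_1$ satisfy
\begin{equation}\label{apriori}
\sup_{B_{1/4}}|\nabla u|\le C\big(1+\|\nabla u\|_{L^1(B_1)}\big).
\end{equation}
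Otherwise there are solutions $u_n$, with their own data and parameters $\kappa$, that violate \eqref{apriori} with $C=n$. Let $x_n$ maximize $(\frac12-|x|)^d|\nabla u_n(x)|$ in $B_{1/2}$. Set $R_n=\frac12(\frac12-|x_n|)$ and $L_n=|\nabla u_n(x_n)|$, so that
\[
R_n^dL_n\ge cn\big(1+\|\nabla u_n\|_{L^1(B_1)}\big).
\]
The functions $w_n=(u_n(x_n+R_n\cdot)-u_n(x_n))/(R_nL_n)$ satisfy $|\nabla w_n(0)|=1$, $|\nabla w_n|\le2^d$ in $B_1$ and $\|\nabla w_n\|_{L^1(B_1)}\to0$. Hence $w_n\to0$ uniformly.

Divide the equation of $w_n$ by $L_n\psi_\kappa(L_n)\ge1$. The new profile has derivative $(p-1)\psi_\kappa(L_nt)/\psi_\kappa(L_n)$, so it is admissible. The new thresholds tend to $0$, and the directions converge along a subsequence. Proposition \ref{transfer}, with $r_n=0$ and $\lambda=\nu=1/(4\Lambda)$, gives $v_k^n(0)\cdot\nabla w_n(0)\le1/(2\Lambda)$ for all $k$ and large $n$. This contradicts \eqref{span}.

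\textbf{Step 2: approximation.}
By scaling, we may assume that $B_R=B_1$, $\|\nabla u\|_{L^p(B_1)}\le1$ and $u$ has zero mean. By convexity, $u$ minimizes
\[
J(w)=\int_{B_1}\Big(\sum_k\frac{c_kb_k}{p}(v_k\cdot\nabla w-\delta_k)_+^p-fw\Big)
\]
in $u+W_0^{1,p}(B_1)$. Let $J_\kappa$ be the same functional with $\int_0^t\pi_\kappa\ge0$ in place of $t_+^p/p$. Take smooth $h_j\to u$ in $W^{1,p}(B_1)$, and then $\kappa_j\to0$ such that $J_{\kappa_j}(h_j)\to J(u)$. Let $u_j$ minimize $J_{\kappa_j}$ with boundary values $h_j$.

By \eqref{span} and Sobolev's inequality, the $u_j$ are bounded by $C$ in $W^{1,\min(p,2)}(B_1)$. By \eqref{apriori}, they are locally uniformly Lipschitz. Let $u^*$ be a weak limit. It has the same trace as $u$. The integrands are nonnegative in the gradient term and converge locally uniformly, so lower semicontinuity on compact subsets gives $J(u^*)\le J(u)$. Thus $u^*\in u+W_0^{1,p}(B_1)$ is also a minimizer.

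By strict convexity of $t^p$ on $[0,\infty)$, the minimizers $u$ and $u^*$ have the same flows $\vr_k$. Therefore $v_k\cdot\nabla u\le C$ in $B_{1/4}$ for every $k$, and \eqref{span} concludes the proof.
\end{proof}

\section{Entire solutions and continuity of the flows}\label{s4}

We return to the profile $t_+^{p-1}$ and study the equation with constant coefficients
\begin{equation}\label{frozen}
\sum_k\partial_k\big(A_k(\partial_ku)\big)=0\qquad\text{in }\RR^d.
\end{equation}

\begin{theo}\label{liouville}
If $p>2$ or $d=2$, then every Lipschitz solution of \eqref{frozen} has constant flows $A_k(\partial_ku)$.
\end{theo}

We first record a stability property. Let $w_n\to w$ locally uniformly, with bounded Lipschitz constants, and let $\Dc(w_n;0,R)\to0$ for all $R$. Testing with $\zeta(w_n-w)$, where $\zeta\ge0$ is a cutoff, gives
\[
\sum_k\int\zeta\,\big(A_k(\partial_kw_n)-A_k(\partial_kw)\big)\,\partial_k(w_n-w)\to0.
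\]
Hence $A_k(\partial_kw_n)\to A_k(\partial_kw)$ locally in measure, and $w$ solves \eqref{frozen}.

For a Lipschitz solution with $w(0)=0$, let $\mathcal O(w)$ be the closure of $\{w(R\,\cdot)/R:R>0\}$ for locally uniform convergence. It is a compact set of solutions, invariant under dilations.

The next lemma is the only place where we need $p>2$, through the continuity of $A_k'$. It starts by localizing the gradient in a cap of a convex set, as in \cite{DS,CF,GLWZ}. In place of a Harnack inequality, we then show that a limiting density is log-subharmonic along the directions in use.

\begin{lemme}\label{exposed}
Let $p>2$ and let $w$ be a Lipschitz solution of \eqref{frozen} with $w(0)=0$. Let $K$ be the closed convex hull of the essential range of $\nabla w$, and let $\xi$ be an exposed point of $K$. Set
\[
I=\{k:\ v_k\cdot\xi>\delta_k\},\qquad V=\operatorname{span}\{v_k:k\in I\}.
\]
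Then some element of $\mathcal O(w)$ coincides with $x\mapsto\xi\cdot x$ on $V$.
\end{lemme}

\begin{proof}
We may assume $I\ne\emptyset$. Choose $e$ such that $\xi$ is the only maximizer of $e\cdot z$ in $K$, and let $t_n=e\cdot\xi-1/n$. The caps $K_n=\{z\in K:e\cdot z>t_n\}$ shrink to $\xi$. The function
\[
F=(e\cdot\nabla w-t_n)_+^n
\]
is bounded and is not zero a.e. We take $n$ large, so that $v_k\cdot z>\delta_k+2c$ for $z\in K_n$ and $k\in I$, with a fixed $c>0$. Constants may depend on $w$ and $\xi$.

\textbf{Step 1: an energy inequality for $F$.}
The quotient $W_h=(w(\cdot+he)-w)/h$ solves
\begin{equation}\label{lin}
\sum_k\partial_k(a_k^h\,\partial_kW_h)=0,\qquad a_k^h=\int_0^1A_k'\big((1-s)\partial_kw+s\,\partial_kw(\cdot+he)\big)\,ds.
\end{equation}
The $a_k^h$ are nonnegative and bounded. As $h\to0$, they converge locally in measure to $a_k=A_k'(\partial_kw)$. Testing \eqref{lin} with $W_h\zeta^2$ bounds $\sqrt{a_k^h}\,\partial_kW_h$ in $L^2_\loc$. Hence $\partial_eA_k(\partial_kw)\in L^2_\loc$, as in \cite[Theorem 4.1]{H2}. The function $Z_k=\max(\partial_kw,\delta_k+c)$ is a Lipschitz function of $A_k(\partial_kw)$, so $\partial_eZ_k\in L^2_\loc$ too.

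For $k\in I$ and a.e.\ $x$ with $W_h(x)>t_n$, we claim that
\begin{equation}\label{segment}
|\partial_kW_h(x)|\le C\int_0^1|\partial_eZ_k|(x+she)\,ds.
\end{equation}
This is clear if $\partial_kw\ge\delta_k+c$ at both ends of $[x,x+he]$. Otherwise $Z_k=\delta_k+c$ at one end. Since $W_h(x)>t_n$, we have $\nabla w\in K_n$ on a subset of the segment of positive length, and there $Z_k>\delta_k+2c$. The integral in \eqref{segment} is then at least $c/h$, whereas $|\partial_kW_h|\le C/h$. This proves the claim.

Let $F_h=(W_h-t_n)_+^n$. It converges boundedly a.e.\ to $F$, and by \eqref{segment}, $\partial_kF_h\rightharpoonup\partial_kF$ in $L^2_\loc$ for $k\in I$. We test \eqref{lin} with $(W_h-t_n)_+^{2n-1}\psi^2$, where $\psi$ is Lipschitz with compact support:
\[
\sum_k\int a_k^h\Big[\Big(1-\frac1{2n}\Big)\psi^2|\partial_kF_h|^2+\psi F_h\,\partial_kF_h\,\partial_k\psi\Big]=0.
\]
For $k\notin I$ we bound the bracket from below by $-F_h^2|\partial_k\psi|^2$. Letting $h\to0$, we obtain by lower semicontinuity
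\[
\sum_{k\in I}\int a_k\Big[\Big(1-\frac1{2n}\Big)\psi^2|\partial_kF|^2+\psi F\,\partial_kF\,\partial_k\psi\Big]\le\sum_{k\notin I}\int a_kF^2|\partial_k\psi|^2.
\]
On $\{F>0\}$ we have $a_k=A_k'(v_k\cdot\xi)+o(1)$ uniformly as $n\to\infty$, and this limit is positive exactly when $k\in I$. On $\{F=0\}$ we have $\partial_kF=0$ a.e.\ for $k\in I$. Write $x=(x',y)\in V\times V^\perp$. Choose linear coordinates on $V$ in which $\sum_{k\in I}A_k'(v_k\cdot\xi)|\partial_kF|^2=|\nabla'F|^2$, where $\nabla'$ is the gradient in $x'$. Then
\begin{equation}\label{star}
\int\big(\psi^2|\nabla'F|^2+\psi F\,\nabla'F\cdot\nabla'\psi\big)\le o(1)\int\big(\psi^2|\nabla'F|^2+F^2|\nabla\psi|^2\big),
\end{equation}
with $o(1)$ independent of $\psi$. In particular, $\int\psi^2|\nabla'F|^2\le C\int F^2|\nabla\psi|^2$.

\textbf{Step 2: choice of a scale.}
The supremum of $R^{-d}\int_{B_R}F^2$ over $R>0$ is positive and finite. Choose $R_n$ at which at least half of it is attained. Let $w_n=w(R_n\cdot)/R_n$, and let $F_n$ be the positive multiple of $F(R_n\cdot)$ with $\int_{B_1}F_n^2=1$. Then $F_n$ satisfies \eqref{star}, and
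\[
\int_{B_R}F_n^2\le2R^d\qquad\text{for all }R>0.
\]
So $F_n$ and $\nabla'F_n$ are bounded in $L^2_\loc$. Along a subsequence, $w_n\to w_\infty\in\mathcal O(w)$, and $F_n^2\,dx$ converges weakly to a nonzero measure. Let $x_0=(x_0',y_0)$ be a point of its support.

Put $\tilde w_n=w_n-\xi\cdot x$, also for $n=\infty$. For $\kappa>0$, set
\[
\chi_n(x)=\big(\kappa-|y-y_0|-|\tilde w_n(x)-\tilde w_\infty(x_0)|\big)_+,\qquad H_n=\chi_nF_n.
\]
The $\chi_n$ are uniformly Lipschitz. On $\{F_n>0\}$ we have $\nabla w_n\in K_n$, and therefore $|\nabla'\chi_n|=o(1)$ there. Taking $\psi=\zeta(x')\chi_n$ in \eqref{star}, with $\zeta\in C_c^\infty(V)$, we get
\[
\int\big(\zeta^2|\nabla'H_n|^2+\zeta H_n\,\nabla'H_n\cdot\nabla'\zeta\big)\le o(1).
\]

\textbf{Step 3: a log-subharmonic limit.}
Let $G_n(x')=\|H_n(x',\cdot)\|_{L^2(V^\perp)}$. Then
\[
|\nabla G_n|\le\|\nabla'H_n(x',\cdot)\|_{L^2(V^\perp)},\qquad G_n\nabla G_n=\int H_n\nabla'H_n\,dy.
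\]
Along a subsequence, $G_n\to G$ weakly in $W^{1,2}_\loc(V)$ and strongly in $L^2_\loc(V)$. We have $G\not\equiv0$, because $\chi_n\ge\kappa/2$ in a fixed neighborhood of $x_0$. In the limit,
\begin{equation}\label{logsub}
\int_V\big(2\vp|\nabla G|^2+G\,\nabla G\cdot\nabla\vp\big)\le0
\end{equation}
for $\vp=\zeta^2$. Any nonnegative $\vp\in C_c^\infty(V)$ is the limit as $s\downarrow0$ of the smooth squares $\zeta^2(\vp+s)$, with $\zeta=1$ on its support. So \eqref{logsub} holds for all such $\vp$.

In particular $G^2$ is subharmonic, hence locally bounded. We may therefore use $\vp/(G^2+s)$ as a test function in \eqref{logsub}. This gives
\[
\int_V\nabla\log(G^2+s)\cdot\nabla\vp\le-4s\int_V\frac{\vp|\nabla G|^2}{(G^2+s)^2}\le0.
\]
Letting $s\downarrow0$, we see that $\log G^2$ is subharmonic and not identically $-\infty$. Thus $G>0$ a.e.\ in $V$.

Suppose that $|\tilde w_\infty(x',y_0)-\tilde w_\infty(x_0)|>(1+\operatorname{Lip}\tilde w_\infty)\kappa$ for some $x'$. Then, for large $n$, $\chi_n$ vanishes above a fixed neighborhood of $x'$. So $G=0$ in this neighborhood, which is impossible. Since $\kappa$ is arbitrary, $\tilde w_\infty$ is constant on $V\times\{y_0\}$. Any limit of $w_\infty(R\,\cdot)/R$ as $R\to\infty$ has the required property.
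\end{proof}

In the plane, we replace this lemma by an integration by parts of the kind used in \cite{BB} for the singular orthotropic equation.

\begin{lemme}\label{plane}
Let $d=2$ and $p\le2$. Let $u$ be a Lipschitz solution of \eqref{frozen}, and let $w$ be a limit of $u(R_n\cdot)/R_n$ with $R_n\to\infty$. Then the flows of $w$ are constant.
\end{lemme}

\begin{proof}
We treat $k=1$. Let $\phi$ be smooth and nondecreasing, with $\phi'$ compactly supported in $(\delta_1,\infty)$. Constants may depend on $\phi$ and $\operatorname{Lip}u$.

Set $A_k^\kappa(t)=(A_k*\eta_\kappa)(t)+\kappa t$. Let $u^\kappa\in W^{2,2}_\loc(B_2)$ solve the corresponding uniformly elliptic equation, with $u^\kappa=u$ on $\partial B_2$. As $p\le2$, we have $|A_k^\kappa(t)|^2+t_+\le C+CtA_k^\kappa(t)$. Testing with $u^\kappa-u$ therefore bounds $A_k^\kappa(\partial_ku^\kappa)$ in $L^2(B_2)$ and $\nabla u^\kappa$ in $L^1(B_2)$. Subtracting the two equations gives
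\[
\sum_k\int\big(A_k^\kappa(\partial_ku^\kappa)-A_k^\kappa(\partial_ku)\big)\partial_k(u^\kappa-u)=\sum_k\int(A_k-A_k^\kappa)(\partial_ku)\,\partial_k(u^\kappa-u)\to0.
\]
Since $(A_1^\kappa)'\ge c$ on the support of $\phi'$, it follows that $\phi(\partial_1u^\kappa)\to\phi(\partial_1u)$ in $L^2(B_2)$.

Now differentiate the equation of $u^\kappa$ along $v_1$, test with $\phi(\partial_1u^\kappa)\zeta^2$, and integrate the cutoff term by parts along $v_1$. We obtain
\begin{align*}
c\int\zeta^2|\partial_1\phi(\partial_1u^\kappa)|^2&\le\sum_k\int A_k^\kappa(\partial_ku^\kappa)\,\partial_1\big(\phi(\partial_1u^\kappa)\,\partial_k(\zeta^2)\big)\\
&\le C+C\|\zeta\,\partial_1\phi(\partial_1u^\kappa)\|_{L^2}.
\end{align*}
Hence $\int_{B_1}|\partial_1\phi(\partial_1u)|^2\le C$. The same bound holds for all dilations of $u$. Since $d=2$, this means that $\partial_1\phi(\partial_1u)\in L^2(\RR^2)$. By the stability property, $\partial_1\phi(\partial_1w)=0$ outside the origin.

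As $\phi$ is arbitrary, $\max(\partial_1w,\delta_1)$ is constant on almost every line parallel to $v_1$. If it equals $\lambda>\delta_1$ on one of them, then $w$ has slope $\lambda$ on that line. Since $w$ is Lipschitz, it has asymptotic slope $\lambda$ on every parallel line. So $\partial_1w=\lambda$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{liouville}]
Let $M_k=\esssup\partial_ku$ and $S=\{k:M_k>\delta_k\}$. The flows with $k\notin S$ vanish, so we may assume $S\ne\emptyset$. Let $\Wc$ be the set of limits of $u(R_n\cdot)/R_n$ with $R_n\to\infty$. It contains $\mathcal O(w)$ for each of its elements $w$. We have
\begin{equation}\label{samesup}
\esssup\partial_kw=M_k\qquad\text{for }w\in\Wc,\ k\in S.
\end{equation}
Indeed, suppose that $\partial_kw\le\lambda$ with $\delta_k<\lambda<M_k$. Proposition \ref{transfer} then gives $\partial_ku\le(\lambda+M_k)/2$ in $B_{R_n/2}$ for all large $n$, which is absurd.

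\textbf{Step 1: all maximal slopes are attained together.}
We say that $w\in\Wc$ is \emph{linear for} $J\subset S$ if
\[
w\Big(\sum_{k\in J}t_kv_k\Big)=\sum_{k\in J}t_kM_k\qquad\text{for all }(t_k)\in\RR^J.
\]
This property passes to all elements of $\mathcal O(w)$. We claim that some $w\in\Wc$ is linear for $S$. If $d=2$ and $p\le2$, this follows from Lemma \ref{plane} and \eqref{samesup}.

Let $p>2$. We first observe that if $w\in\Wc$ satisfies
\begin{equation}\label{sumsup}
\esssup\sum_{k\in J}\partial_kw=\sum_{k\in J}M_k,
\end{equation}
then some element of $\mathcal O(w)$ is linear for $J$. Indeed, a compact convex set in $\RR^d$ is the closed convex hull of its exposed points, by Straszewicz's theorem \cite[Section 18]{R}. So there are exposed points $\xi_j$, as in Lemma \ref{exposed}, with $\sum_{k\in J}v_k\cdot\xi_j\to\sum_{k\in J}M_k$. Since $v_k\cdot\xi_j\le M_k$, we have $v_k\cdot\xi_j\to M_k>\delta_k$ for each $k\in J$. We apply Lemma \ref{exposed} to $\xi_j$ and let $j\to\infty$.

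We now argue by induction, starting from $J=\emptyset$. Let $w$ be linear for $J$, and let $i\in S\setminus J$. By \eqref{samesup} and the observation, some $w'\in\mathcal O(w)$ is linear for $\{i\}$, and it is still linear for $J$. Then
\[
w'(v_i)-w'\Big(-\sum_{k\in J}v_k\Big)=M_i+\sum_{k\in J}M_k.
\]
This forces \eqref{sumsup} for $w'$ and $J\cup\{i\}$. A second use of the observation completes the induction.

\textbf{Step 2: return to $u$.}
Let $w=\lim u(R_n\cdot)/R_n$ be linear for $S$, and let $V$ be the span of $\{v_k:k\in S\}$. On $V\times V^\perp$, define
\[
u_n(x',y)=R_n^{-1}u\big(R_nx',\sqrt{R_n}\,y\big).
\]
These functions are uniformly Lipschitz and solve \eqref{frozen} with the sum restricted to $S$. They converge locally uniformly to $w(x',0)$, whose derivative along $v_k$ is $M_k$ for $k\in S$. Proposition \ref{transfer} does not require \eqref{span}, so it applies. For every $\nu>0$, it gives $\partial_ku_n\ge M_k-\nu$ in $B_{1/2}$ for large $n$. The corresponding sets for $u$ exhaust $\RR^d$. Hence $\partial_ku=M_k$ a.e.\ for every $k\in S$.
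\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
Let $x_0\in\Omega$. By part (i), the functions $u_n=(u(x_0+R_n\cdot)-u(x_0))/R_n$ converge locally uniformly to some $w$, for a suitable sequence $R_n\to0$. By the stability property, $w$ is an entire Lipschitz solution of the equation frozen at $x_0$.

Fix $k$. By Theorem \ref{liouville}, either $\partial_kw\le\delta_k(x_0)$ a.e., or $\partial_kw$ equals a constant $\lambda>\delta_k(x_0)$. In the first case we apply Proposition \ref{transfer} with the sign $+$ at levels slightly above $\delta_k(x_0)$. In the second we apply it with both signs at the level $\lambda$. In both cases $r_n=0$, so we may let $\ell\to0$. We find that the essential oscillation of $\vr_k$ on $B_{R_n/2}(x_0)$ tends to $0$. Since this holds at every $x_0$, the flow $\vr_k$ has a continuous representative.
\end{proof}

\section{Bounds and convergence for general networks}\label{s5}

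A general network has no translation invariance, so Lemma \ref{step} does not apply to it directly. We apply it to a regularization of the potential. Borrowing regularity from the limit model at all scales above the mesh is the strategy of Avellaneda and Lin \cite{AL} and of Armstrong and Smart \cite{AS} in homogenization.

\subsection{Comparison with the continuous model}

For an equilibrium $m$, set
\[
\Ec(x,r)=\Big(r^{-d}\sum_k\int_{B_r(x)}m^q\,d\theta_k^\ep\Big)^{1/p}.
\]
At distance $C\ep$ from $\partial\Omega$, the nodes are $c\ep$-separated and $C\ep$-dense, by Assumption \ref{hy2}(a) and (b). We extend the potential $u$ by means of a Lipschitz partition of unity at scale $\ep$, keeping its values at the nodes.

For a locally Lipschitz function $\vp$, let $G_\vp(y)=\|\nabla\vp\|_{L^\infty(B_{2\ep}(y))}$. Since $Du\le g_k(x,m)$, Assumption \ref{hy2}(b) bounds $G_u(y)$ by $C$ times the largest value of $g_k(x,m)$ on arcs within distance $C\ep$ of $y$. Hence, for $r\ge C\ep$,
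\begin{equation}\label{interp}
\Big(r^{-d}\int_{B_{5r}(x)}G_u^p\Big)^{1/p}\le C\Big(\max_k\|\delta_k\|_\infty+\Ec(x,6r)\Big).
\end{equation}

\begin{lemme}\label{coarse}
For every $L$ there are $C$ and $\gamma\in(0,\alpha]$ with the following property. Assume that $B_{6r}(x_0)\subset\Omega$, $\Ec(x_0,6r)\le L$ and $(r+\ep/r)^\gamma\le t\le1/C$. Set
\[
\bar u=u*\eta_{tr},\qquad\bar\vr_k=\beta_k\big(x_0,v_k(x_0)\cdot\nabla\bar u\big).
\]
Then
\begin{equation}\label{strong}
\sum_k\int_{B_{2r}(x_0)}|m-\bar\vr_k|^q\,d\theta_k^\ep\le Ct^\gamma r^d
\end{equation}
and
\begin{equation}\label{defect}
\Dc(\bar u;x_0,r)\le Ct^\gamma.
\end{equation}
\end{lemme}

\begin{proof}
Let $\omega=r+\ep/r$. We rescale so that $x_0=0$ and $r=1$, and we drop the superscript $\ep$. The mesh is now at most $\omega$, and the coefficients oscillate by $O(\omega^\alpha)$. We write $c_k$ and $\beta_k$ for their values at $0$, and we normalize $u$ to have zero mean on $B_5$. By \eqref{interp}, $u$ and $G_u$ are bounded in $L^p(B_5)$. Comparing values at the nodes with averages over $\ep$-balls gives, for $\ep\le s\le1/4$,
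\begin{equation}\label{nodes}
\int_{B_{9/2}}\Big(|Du|^p+s^{-p}\,|u-u*\eta_s|^p(x+e)\Big)\,d\theta_k\le C.
\end{equation}

We write $a\approx b$ when $|a-b|\le C\omega^{1/C}t^{-C}$. This relation is used finitely many times, so for $\gamma$ small it always implies $|a-b|\le Ct$. We call a function \emph{tame} if it is supported in $B_4$ and its $C^2$ norm is at most $Ct^{-C}$. For tame $\vp$, we have $D\vp\approx\partial_k\vp$ on $E_k$.

\textbf{Step 1: sums and integrals.}
We divide the space into cubes of side $\sqrt\omega$ and use Assumption \ref{hy2}(c). For $\vp$ supported in $B_4$, this gives
\begin{equation}\label{equi}
\Big|\int\vp\,d\theta_k-c_k\int\vp\Big|\le C\omega^{1/C}\|\vp\|_{C^{0,p_1}}.
\end{equation}
Next, let $\mu=|f|+\sum_k|\mu_k|$ and
\[
\mathcal I(y)=\int_{B_4}(\ep+|x-y|)^{1-d}\,d\mu(x).
\]
Summing Assumption \ref{hy2}(c) over dyadic scales gives $\mathcal I\le C$. Also $\int_{B_5}\mathcal I\le C\mu(B_4)\le C\omega^\alpha$. A Lipschitz function $\vp$ supported in $B_4$ satisfies $|\vp(x)|\le C\int(\ep+|x-y|)^{1-d}G_\vp(y)\,dy$. By Fubini's theorem and H\"older's inequality,
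\begin{equation}\label{trace}
\int|\vp|\,d\mu\le C\omega^{\alpha/q}\|G_\vp\|_{L^p}.
\end{equation}
For tame $\zeta$, the identity $D(\zeta u)=\zeta Du+u(x+e)D\zeta$ now yields
\begin{equation}\label{weakD}
\int\zeta\,Du\,d\theta_k=\int\zeta u\,d\mu_k-\int u(x+e)D\zeta\,d\theta_k\approx-c_k\int u\,\partial_k\zeta=c_k\int\zeta\,\partial_ku.
\end{equation}
Here we used \eqref{trace} for the integral against $\mu_k$. In the other one we replaced $u$ by $u*\eta_s$, where $s=\omega^c$ with $c>0$ small, and used \eqref{nodes} and \eqref{equi}.

\textbf{Step 2: proof of \eqref{strong}.}
Let $\Phi_k(s)=\int_0^s\beta_k$. We apply \eqref{equi} and \eqref{weakD} to $\eta_t(y-\cdot)$, for $y\in B_3$. The measure $\eta_t(y-x)\,d\theta_k$ has mass $\approx c_k$, and the mean of $Du$ with respect to it is $\approx\partial_k\bar u(y)$. By Jensen's inequality,
\[
c_k\Phi_k(\partial_k\bar u(y))\le\int\eta_t(y-x)\Phi_k(Du)\,d\theta_k+Ct.
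\]
Fix a cutoff $\zeta\ge0$, supported in $B_3$ and equal to $1$ on $B_2$. We multiply by $\zeta(y)$ and integrate. Using $|\zeta*\eta_t-\zeta|\le Ct$ and \eqref{equi}, we get
\begin{equation}\label{jensen}
\int\zeta\,\big(\Phi_k(\partial_k\bar u)-\Phi_k(Du)\big)\,d\theta_k\le Ct.
\end{equation}
On the other hand, test \eqref{net} with $\zeta(\bar u-u)$. We use \eqref{nodes}, \eqref{trace} and the bound $|m-\beta_k(Du)|\le C\omega^{\alpha p_1}(1+|Du|)^{p-1}$. This gives
\begin{equation}\label{tested}
\Big|\sum_k\int\zeta\,\beta_k(Du)\,(\partial_k\bar u-Du)\,d\theta_k\Big|\le Ct.
\end{equation}
On $[0,\infty)$, the Legendre transform of $\Phi_k$ is a linear function plus a multiple of the $q$-th power. Hence, for all $a,b\in\RR$,
\[
\Phi_k(a)-\Phi_k(b)-\beta_k(b)(a-b)\ge c\,\big(\beta_k(a)+\beta_k(b)\big)^{q-2}\big(\beta_k(a)-\beta_k(b)\big)^2.
\]
Take $a=\partial_k\bar u$ and $b=Du$. By \eqref{jensen} and \eqref{tested}, the right-hand side has integral at most $Ct$ against $\zeta\,d\theta_k$. Both $\beta_k(Du)$ and $\bar\vr_k$ are bounded in $L^q(\zeta\,d\theta_k)$, by \eqref{nodes} and \eqref{jensen}. Using H\"older's inequality when $q<2$, we obtain
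\[
\int\zeta\,|\beta_k(Du)-\bar\vr_k|^q\,d\theta_k\le Ct^{\min(1,q/2)},
\]
and \eqref{strong} follows.

\textbf{Step 3: proof of \eqref{defect}.}
Let $\vp$ be $1$-Lipschitz and supported in $B_1$, and let $\bar\vp=\vp*\eta_s$. The $C^{0,p_1}$ norm of $\bar\vr_k$ on $B_3$ is at most $Ct^{-C}$. So if $s$ is a sufficiently high power of $t$,
\[
\Big|\int\bar\vr_k\,\partial_k(\vp-\bar\vp)\Big|=\Big|\int(\bar\vr_k-\bar\vr_k*\eta_s)\,\partial_k\vp\Big|\le Ct.
\]
The function $\bar\vp$ is tame and $|D\bar\vp|\le1$. By \eqref{equi}, \eqref{strong} and \eqref{net},
\[
\sum_kc_k\int\bar\vr_k\,\partial_k\bar\vp\approx\sum_k\int\bar\vr_k\,D\bar\vp\,d\theta_k=\int\bar\vp\,df+O(t^{c}).
\]
The last integral is $O(\omega^\alpha)$. This proves \eqref{defect}, after decreasing $\gamma$.
\end{proof}

We will use the following consequence. Let $r_*\ge\ep$, and suppose that $\Ec(\cdot,r_*)$ is bounded in a $Cr_*$-neighborhood of a ball $B$. By \eqref{interp}, the mollifications of $u$ at scales $s\ge r_*$ are uniformly Lipschitz, and they lie within $Cs$ of $u*\eta_{r_*}$. We apply the lemma with $t=(r+r_*/r)^\gamma$. It shows that
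\begin{equation}\label{isalmost}
u*\eta_{r_*}\text{ is an almost solution in $B$ down to the scale }r_*,
\end{equation}
with constants that depend only on the bound for $\Ec$ and the structural constants.

\subsection{Bounds independent of the mesh}

\begin{proof}[Proof of Theorem \ref{th2}]
We may take $B_R=B_1$. Suppose that there is a sequence of data, networks and equilibria with
\[
\max_{B_{1/4}}m_n^q\ge n^{d+1}\big(1+\Ec_n(0,1)^p\big).
\]
Each arc has weight at least $c\ep_n^d$. Hence $r_n:=n\ep_n\to0$, and
\[
\sup_{B_{1/4}}\Ec_n(\cdot,r_n)^p\ge cn\big(1+\Ec_n(0,1)^p\big).
\]

\textbf{Step 1: normalization.}
Choose $x_n\in B_{1/2}$ at which $(\frac12-|x|)^d\Ec_n(x,r_n)^p$ is at least half of its supremum. Set $R_n=\frac12(\frac12-|x_n|)$ and $L_n=\Ec_n(x_n,r_n)$. Then
\[
R_n^dL_n^p\ge cn\big(1+\Ec_n(0,1)^p\big),\qquad r_n^dL_n^p\le\Ec_n(0,1)^p.
\]
So $L_n\to\infty$ and $r_n/R_n\to0$. We replace $u_n$ by $u_n(x_n+R_n\cdot)/(R_nL_n)$ and keep the same notation. We now have $r_n=n\ep_n\to0$, the thresholds tend to $0$, and
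\[
\Ec_n(0,r_n)=1,\qquad\Ec_n(\cdot,r_n)\le C\ \text{ in }B_1,\qquad\Ec_n(0,1)\to0.
\]
By \eqref{isalmost}, $w_n=u_n*\eta_{r_n}$ is an almost solution in $B_{1/2}$ down to the scale $r_n$. Its oscillation tends to $0$ by \eqref{interp}. We pass to a subsequence along which the coefficients converge, and apply Proposition \ref{transfer}. For every $\nu>0$ there is $\ell_0$ such that, for all $k$ and large $n$,
\begin{equation}\label{flat}
T_kw_n(x,\ell)\le\nu\qquad\text{for }x\in B_{1/4},\quad r_n/\ell_0\le\ell\le\ell_0.
\end{equation}

\textbf{Step 2: the limit at the scale $r_n$.}
Up to additive constants and a subsequence, $u_n(r_n\cdot)/r_n$ converges weakly in $W^{1,p}_\loc(\RR^d)$ to some $u_\infty$. By \eqref{interp}, $\|\nabla u_\infty\|_{L^p(B_1(x))}\le C$ for all $x$. The mesh at this scale is $1/n$.

For fixed $R\ge1$ and small $t$, we apply \eqref{defect} in $B_{Rr_n}$ and let $n\to\infty$. We get $\Dc(u_\infty*\eta_{tR};0,R)\le Ct^\gamma$. Letting $t\to0$ shows that $u_\infty$ solves \eqref{frozen} with zero thresholds. By Theorem \ref{th1}(i), it is globally Lipschitz.

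By \eqref{flat}, $T_k(u_\infty*\eta_1)(x,\ell)\le\nu$ for all $x$ and all $\ell\ge1/\ell_0$. Hence every limit $w$ of $u_\infty(R\,\cdot)/R$, as $R\to\infty$, satisfies $\partial_kw\le0$. Proposition \ref{transfer}, applied to these dilations at arbitrarily small levels $\lambda>0$, gives $\partial_ku_\infty\le0$ for all $k$. By \eqref{span}, $u_\infty$ is constant.

Finally, we apply \eqref{strong} with $r=r_n$. Since $\bar\vr_k\to0$ uniformly, we obtain $\limsup\Ec_n(0,r_n)^p\le Ct^\gamma$ for all small $t$. This contradicts $\Ec_n(0,r_n)=1$.
\end{proof}

\subsection{Convergence of the flows}

\begin{proof}[Proof of Theorem \ref{th3}]
\textbf{Step 1: the limit equation.}
By Theorem \ref{th2}, the flows $m^\ep$ are locally uniformly bounded. So the extended potentials $u^\ep$ are locally uniformly Lipschitz. Up to constants and a subsequence, $u^\ep\to u$ locally uniformly and $m^\ep\theta_k^\ep\rightharpoonup c_k\tilde\vr_k\,dx$, with $\tilde\vr_k$ locally bounded. Passing to the limit in \eqref{net} with smooth test functions gives $-\operatorname{div}\sum_kc_k\tilde\vr_kv_k=f$.

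Let $x_0$ be a point of differentiability of $u$ and a Lebesgue point of $\tilde\vr_k$. For fixed $t$, the gradient of $u*\eta_{tr}$ tends to $\nabla u(x_0)$ uniformly on $B_{2r}(x_0)$ as $r\to0$. In \eqref{strong}, we let $\ep\to0$, then $r\to0$, then $t\to0$. This gives $\tilde\vr_k(x_0)=\beta_k(x_0,v_k(x_0)\cdot\nabla u(x_0))$. Thus $u$ solves \eqref{pde}.

\textbf{Step 2: mean slopes.}
Let $p>2$ or $d=2$. Fix $x_0\in\Omega$ and $k$, and let $\lambda=g_k(x_0,\vr_k(x_0))$. We have $v_k\cdot\nabla u\le g_k(\cdot,\vr_k)$, with equality where $\vr_k>0$. By Theorem \ref{th1}(ii), the function $g_k(\cdot,\vr_k)$ is continuous.

So for small $\nu>0$ there is a ball $B$ centered at $x_0$ in which $v_k\cdot\nabla u\le\lambda+\nu$, with $\lambda+\nu>\sup_B\delta_k$. If $\vr_k(x_0)>0$, we may also require that $v_k\cdot\nabla u\ge\lambda-\nu>\sup_B\delta_k$ in $B$.

Since $|u^\ep-u^\ep*\eta_\ep|\le C\ep$, it follows from \eqref{isalmost} that $u^\ep$ is an almost solution in $B$ down to the scale $\ep$. Let $\ell_\ep\to0$ with $\ell_\ep/\ep\to\infty$. For small $\ep$, Proposition \ref{transfer} gives in $\frac12B$
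\begin{equation}\label{final}
T_ku^\ep(\cdot,\ell_\ep)\le\lambda+2\nu,\qquad\text{and}\qquad T_ku^\ep(\cdot,\ell_\ep)\ge\lambda-2\nu\quad\text{if }\vr_k(x_0)>0.
\end{equation}

\textbf{Step 3: conclusion.}
For lattice networks, \eqref{final} also holds at the nodes with $\ell_\ep=\ep|z_k|$, and then $T_ku^\ep=Du^\ep$ on $E_k^\ep$. Hence $m^\ep(x_\ep,\ep z_k)\to\vr_k(x_0)$ for any nodes $x_\ep\to x_0$. Since $K$ is compact and $\vr_k$ is continuous, this proves (ii).

For (i), let $y_\ep\to x_0$ and fix a small $t$. Take $\ell_\ep=\sqrt{\ep r_\ep}$ and $\bar u=u^\ep*\eta_{tr_\ep}$. As $|\nabla^2\bar u|\le C/(tr_\ep)$, we have on $B_{r_\ep}(y_\ep)$
\[
v_k(y_\ep)\cdot\nabla\bar u=T_ku^\ep(\cdot,\ell_\ep)*\eta_{tr_\ep}+O\Big(\frac{\ell_\ep}{tr_\ep}+r_\ep^\alpha\Big).
\]
Since $\nu$ is arbitrary in \eqref{final}, the function $\bar\vr_k$ of Lemma \ref{coarse} tends to $\vr_k(x_0)$ uniformly on this ball. By \eqref{strong},
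\[
\limsup_{\ep\to0}\ r_\ep^{-d}\int_{B_{r_\ep}(y_\ep)}|m^\ep-\vr_k(x_0)|^q\,d\theta_k^\ep\le Ct^\gamma.
\]
We let $t\to0$. H\"older's inequality, the compactness of $K$ and the continuity of $\vr_k$ then give (i).
\end{proof}

\end{document}
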